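\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lb}{\overline{\Lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Adaptively built dictionaries and Iterative Feature Selection:\\
Confidence regions under domination and finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
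\maketitle

\begin{abstract}
The LASSO and Iterative Feature Selection can be seen as projections on
confidence regions for the correlations between the response and the
functions of a dictionary. The usual regions fail when each function is
chosen after looking at the previous correlations. We repair them by
means of a general result on mean estimation. Assume that the law $P$ of
$n$ i.i.d.\ observations has a density bounded by $e^{D}$, $D\geq1$, with
respect to a known probability measure. We estimate the means of $m$
functions $g_t\in L^2(P)$, each chosen in view of the previous estimates,
with squared errors at most $r\Var_P(g_t)$ with probability $1-\eps$,
provided that $r=C\sqrt D\,\log(mn/\eps)\log^7(n/\eps)/n\leq1$. The
functions may be unbounded and their variances need not be known. The
order $\sqrt D/n$ cannot be improved for large $D\leq\min(m,n^2)$ and
small $\eps$. In regression with a dominated random design and a bounded
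conditional second moment, we deduce a version of Iterative Feature
Selection that does not overfit, however the features are chosen from its
past outputs. When the design distribution is known, we also obtain
sparsity oracle inequalities for such dictionaries, at the usual rates up
to logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The regression problem}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$,
and let $f(x)=\E[Y|X=x]$. The goal is to approximate $f$ in $L^2(P_X)$,
where $P_X$ is the law of $X$, by combining functions $f_1,\ldots,f_m$ of
norm one.

Alquier \cite{Alq} showed that, when $P_X$ is known, several estimators
need only one piece of statistical information: numbers $\tilde\alpha_j$
and a radius $r$ such that
\begin{equation}\label{CRA}
\PP\Bigl[\forall j\leq m,\quad
\bigl(\tilde\alpha_j-\E[f_j(X)Y]\bigr)^2\leq r\Bigr]\geq1-\eps .
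\end{equation}
This is his confidence region assumption, \textbf{(CRA)}. Each inequality
defines a convex set that contains $f$, so an orthogonal projection on it
can only reduce the loss. Iterative Feature Selection (IFS) \cite{IFS}
projects on these sets one at a time, and the LASSO projects on their
intersection. Two attractions of this approach are that further
projections cannot overfit, and that the $f_j$ need not be bounded.

\subsection{Fixed and adaptive dictionaries}

For a dictionary fixed in advance, $r$ is of order $\log(m/\eps)/n$. In
practice, dictionaries are often built along the way. One refines the
features that worked, multiplies them, or trains a new feature from the
current fit.

Empirical correlations are then misleading, as has long been known
\cite{Freedman}. Let $Y$ be a random sign independent of $X$, and let
$f_1,\ldots,f_{m-1}$ be orthonormal, with empirical correlations
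$\tilde\alpha_j$. Take for $f_m$ the normalization of
$\sum_j\tilde\alpha_jf_j$. Its true correlation is zero, but its squared
empirical correlation has mean $(m-1)/n$.

We ask whether other numbers $\tilde\alpha_j$ satisfy \eqref{CRA} with a
radius close to $\log(m)/n$, when the features are both adaptive and
unbounded.

\subsection{General notations}

It is convenient to forget the regression structure. Let
$Z_1,\ldots,Z_n$ be i.i.d.\ with law $P$ on a measurable space $\Z$. We
write $Pg=\int g\,dP$, and $\Var_P(g)$ for the variance of $g$. The symbols
$\PP$ and $\E$ refer to all sources of randomness.

\begin{dfn}
A \emph{procedure} holds the sample and may use random numbers. For
$t=1,\ldots,m$, an \emph{analyst} submits a measurable function
$g_t:\Z\to\mathbb R$, called a query, and the procedure returns a number
$a_t$. The query $g_t$ may depend in any way on $P$, on
$a_1,\ldots,a_{t-1}$, and on the analyst's own random numbers, which are
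independent of everything else. The analyst has no other access to the
sample.
\end{dfn}

\subsection{Previous works and organization of the paper}

This is the model of adaptive data analysis of Dwork et al.\
\cite{Dwork}. Most of its theory concerns queries with values in $[0,1]$
and a common additive error $\alpha$. We omit logarithmic factors in $n$
and $1/\eps$ in this discussion.

Steinke and Ullman \cite{SU} proved that, on a large space, no procedure
can answer more than about $n^2$ such queries. On a finite space, Bassily
et al.\ \cite{BNS} obtained $\alpha^3\approx\sqrt{\log|\Z|}\log(m)/n$. Lyu
and Talwar \cite{LT} showed that this is optimal if the answers must also
be close to the empirical means. For general procedures, their lower bound
has $\alpha^2$ in place of $\alpha^3$. Huh \cite{Huh} gave an efficient
procedure with $\alpha^4\approx\log(m)/n$ for laws that are dense with
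respect to a known one. Recently Gribelyuk et al.\ \cite{Grib} reached
$\alpha\approx n^{-1/2}+\sqrt m/n$, up to logarithms, and also gave a
version with conditional release of the answers.

Additive bounds are not well suited to unbounded features. Truncating a
function of norm one at level $B$ creates a bias of order $1/B$. So even
an error $n^{-1/2}$ for bounded queries leads only to an error $n^{-1/4}$.
Feldman and Steinke \cite{FS17,FS18} did obtain errors that scale with the
standard deviation of each query, but their squared error is of order
$\Var_P(g_t)\sqrt m/n$.

Our main result replaces this $\sqrt m$ by $\sqrt D\log m$, where $e^D$
bounds the density of $P$ with respect to any known probability measure.
To our knowledge, it is the first bound of order $\Var_P(g_t)/n$ for
unbounded adaptive queries under such a general law, with a logarithmic
dependence on their number.

Several ingredients of the proof come from earlier work. We update a guess
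of $P$ multiplicatively after noisy tests, as Hardt and Rothblum
\cite{HR} do. We reason on the law of the sample given the answers,
following Jung et al.\ \cite{Jung}. We charge only the tests that fire,
and give each point its own budget, as in \cite{KMS,FZ,CL}; see also
\cite{PREM} for relative errors under differential privacy. The correction
of the weights of a reused sample is used for bounded queries in
\cite{Grib}, and we claim no novelty for that idea. Our last step is a
trimmed mean, in the spirit of \cite{LM}.

The new difficulty is that unbounded queries can concentrate on a region
of small probability and uncover the few observations that it contains. We
overcome it in two ways. The number of corrections applied to an event
depends on its probability. Moreover, overused regions are handed to a
fresh copy of the algorithm, and we prove that their expected probability
decreases geometrically from one copy to the next.

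Section \ref{general} contains the main theorem, a lower bound and the
algorithm. Section \ref{oracle} returns to regression. Section \ref{conc}
concludes, and the longer proofs are collected in Section \ref{proofs}.

\section{General estimation algorithm}\label{general}

\subsection{Hypothesis and main result}

In the whole paper $n\geq2$, $m\geq1$ and $0<\eps\leq1/2$.

\medskip\noindent\textbf{Hypothesis (DA).}
The domination assumption holds if we know a probability measure $\mu$ on
$\Z$ and a number $D\geq1$ with the following property. There is a set
$\Z_0$, possibly unknown, such that $P(\Z\setminus\Z_0)\leq\eps/(2n)$ and
\[
P(G)\leq e^{D}\mu(G)\quad\text{for every measurable }G\subset\Z_0 .
\]

On a finite space, every $P$ satisfies \textbf{(DA)} with $\mu$ uniform and
$D=\max(1,\log|\Z|)$. On $[0,1]^d$, a density bounded by $e^{d}$ gives
$D=d$, without any smoothness.

\begin{thm}\label{main}
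There is an absolute constant $C$ such that the following holds. Assume
that
\[
r=C\,\frac{\sqrt D\,\log(mn/\eps)\,\log^{7}(n/\eps)}{n}\leq1 .
\]
There is a procedure, depending only on $(\mu,D,n,m,\eps)$, such that for
every $P$ satisfying \textbf{(DA)} and every analyst with queries in
$L^2(P)$,
\begin{equation}\label{goal}
\PP\Bigl[\forall t\leq m,\quad(a_t-Pg_t)^2\leq r\Var_P(g_t)\Bigr]\geq1-\eps .
\end{equation}
\end{thm}

The procedure is given no information on the location, the scale or the
tails of the queries. For comparison, the empirical mean of a single fixed
query has mean squared error $\Var_P(g)/n$. The factor $\sqrt D$ is
unavoidable.

\begin{prop}\label{lower}
There is an absolute constant $c>0$ such that the following holds if
$\eps\leq c$ and $\min(\sqrt D,\sqrt m,n)\geq1/c$. On some finite space
with $|\Z|\leq e^D$, any procedure that satisfies \eqref{goal} for all laws
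and all analysts has
\[
r\geq c\,\frac{\min(\sqrt D,\sqrt m,n)}{n}.
\]
\end{prop}

This is deduced from the theorem of Steinke and Ullman in Subsection
\ref{prooflower}. Theorem \ref{main} is proved in Subsections
\ref{stab} to \ref{proofmain}.

\subsection{General description of the algorithm}\label{algo}

The core of the procedure estimates the probabilities of at most $M$
adaptively chosen events, which we call \emph{requests}. Means are then
obtained from estimated quantiles (Subsection \ref{proofmain}). Put
\[
u=\frac\eps n,\qquad L=\Bigl\lceil20\log\frac1u\Bigr\rceil,\qquad
\lambda=4\log M+3L,\qquad \zeta=\frac{10^6\lambda L^5\sqrt D}{n},
\]
and assume that $\zeta\leq1$. Put also
\[
J=\lceil\log_4n\rceil,\qquad
\rho_\ell=\frac{2^{-\ell}}{26L}\quad(0\leq\ell\leq J),\qquad
\tau=\rho_0^2\zeta,
\]
\[
B_0=4(D+L),\quad \eta_0=\frac{\rho_0}{8L\sqrt D},\qquad
B_\ell=40L\rho_\ell^2,\quad \eta_\ell=\frac1{16L}\quad(1\leq\ell\leq J),
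\]
and $N_\ell=2\lambda/(\eta_\ell\tau)$ for $0\leq\ell\leq J$.

The algorithm consists of $L$ identical \emph{stages}, each with
\emph{levels} $\ell=0,\ldots,J$. Every level of every stage receives its
own part $S_\ell$ of the sample. The sizes of these parts are independent
Poisson variables with means $N_\ell$. If they add up to more than $n$, all
answers are $0$. We write $S_\ell(h)$ for the sum of $h$ over $S_\ell$.

A stage stores functions $v_0,\ldots,v_J$ and $U_0,\ldots,U_J$ on $\Z$, all
equal to zero at the start. Its \emph{active set} is
\[
A=\{z:\ U_\ell(z)\leq B_\ell\text{ for all }\ell\}.
\]
A \emph{test} of a request $G$ with sign $s\in\{-1,1\}$ runs as follows.

\begin{itemize}
\item Step 1. Put $H=G\cap A$ and $a=e^{-L}\int_He^{v_0}d\mu$. Let $k$ be
the largest integer in $[0,J]$ with $4^k\zeta\leq a+\zeta$, and put
\[
\omega=\rho_k(a+\zeta),\qquad y=a+13Ls\omega .
\]
For $0\leq\ell\leq k$, put
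\[
h_\ell=\one_H\exp(v_{\ell+1}+\cdots+v_k),\qquad
T_\ell=\frac{S_\ell(h_\ell)}{N_\ell}+W_\ell .
\]
Thus $h_k=\one_H$. The $W_\ell$ are fresh independent Laplace variables,
with density proportional to $e^{-\lambda|w|/\omega}$.

\item Step 2. Level $0$ \emph{fires} if $s(T_0-y)>0$. Put $b=s$ if it
fires, and $b=-s$ otherwise.

\item Step 3. Examine the levels $\ell=1,\ldots,k$ in this order. Level
$\ell$ \emph{fires} if $b(T_\ell-y)<-12\ell\omega$. As soon as one of them
fires, make an \emph{update of type $\ell$} and end the test: replace
$v_\ell$ by $v_\ell-b\rho_kh_\ell$, clipped pointwise to
$[-3\rho_\ell,3\rho_\ell]$, and add $\rho_k^2\one_H$ to $U_\ell$.

\item Step 4. If level $0$ is the only level that fired, make an
\emph{update of type $0$}: add $s\rho_k\one_H$ to $v_0$ and
$\rho_k^2\one_H$ to $U_0$. If no level fired, the test is \emph{quiet} and
nothing changes.
\end{itemize}

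When a stage receives a request $G$, it runs tests with alternating signs
until two consecutive tests are quiet. It then returns $a$, and passes the
request $G\setminus H$ to the next stage. The set passed by the last stage
is discarded. A stage that has made $\lceil u^{-8}\rceil$ updates is
\emph{exhausted}: from then on it runs no test, returns $0$ and passes the
empty set.

Requests enter at the first stage, and the estimate $\hat P(G)$ is the sum
of the $L$ returned values.

\begin{prop}\label{events}
Assume that $P\leq e^D\mu$ and $\zeta\leq1$. For any $M$ adaptively chosen
requests, with probability at least $1-\eps/2$, every request $G$ satisfies
\[
\Bigl(\sqrt{\hat P(G)}-\sqrt{P(G)}\Bigr)^2\leq9L\zeta .
\]
\end{prop}

\begin{rmk}
The algorithm can be read as follows. The measure $e^{v_0-L}\mu$ is a guess
of $P$. Level $0$ claims that $P(H)$ lies on side $b$ of $y$, and the other
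levels may object. Past answers bias $S_\ell$ by a factor of about
$e^{\pm\rho_\ell}$ at most, and $e^{v_\ell}$ learns the ratio between the
biases of two consecutive levels. An event of probability $4^k\zeta$
requires only a relative accuracy $2^{-k}$, which is why the test stops at
level $k$. Finally, $U_\ell(z)$ records how much the updates have exposed
the point $z$.
\end{rmk}

\section{Particular cases and oracle inequalities}\label{oracle}

\subsection{Confidence regions for adaptive dictionaries}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and the scalar
product of $L^2(P_X)$. In this section we assume that
\begin{equation}\label{reg}
\E[Y^2|X]\leq K^2\quad\text{a.s.},\qquad P_X\leq e^{D_X}\mu_X,
\end{equation}
where $K>0$, $D_X\geq0$ and the probability measure $\mu_X$ are known. If
$P_X$ is known, as in \cite{Alq}, we can take $D_X=0$. For a large enough
absolute constant $C'$, put
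\[
r_m=C'K^2\,\frac{\sqrt{D_X+\log(n/\eps)}\,\log(mn/\eps)\log^7(n/\eps)}{n}.
\]

\begin{lemma}\label{corr}
Assume \eqref{reg}. There is a procedure that answers $m$ adaptively chosen
pairs $(f_t,\varphi_t)$, with $\|f_t\|\leq1$ and $|\varphi_t|\leq K$, by
numbers $\beta_t$ such that
\[
\PP\Bigl[\forall t\leq m,\quad
\bigl(\beta_t-\langle f-\varphi_t,f_t\rangle\bigr)^2\leq r_m\Bigr]\geq1-\eps .
\]
With $\varphi_t=0$, this is \textbf{(CRA)} for an adaptive dictionary.
\end{lemma}

\begin{proof}
Round each response at random to one of the two nearest multiples of $K$,
in such a way that the result $Y'$ satisfies $\E[Y'|X,Y]=Y$. Let
$B=\lceil\sqrt{2n/\eps}\rceil$. By Markov's inequality,
$\PP(|Y'|>BK)\leq\PP(|Y|>BK)\leq\eps/(2n)$. So the law of $(X,Y')$
satisfies \textbf{(DA)} with $D=D_X+\log(2B+1)$, where $\mu$ is the product
of $\mu_X$ and the uniform law on $\{jK:|j|\leq B\}$.

The query $f_t(x)(y'-\varphi_t(x))$ has mean
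$\langle f-\varphi_t,f_t\rangle$ and second moment at most
$4K^2+K^2/4\leq5K^2$. If the number $r$ of Theorem \ref{main} is at most
$1$, the squared errors are therefore at most $5K^2r\leq r_m$. If $r>1$,
the answer $\beta_t=0$ has squared error at most $4K^2\leq r_m$.
\end{proof}

\subsection{Iterative Feature Selection with unknown design}

Start from $\hat f_0=0$. At step $t$, the statistician proposes a function
$f_t$ with $\|f_t\|\leq1$, in view of all the previous outputs. Let
$\beta_t$ be the answer to the pair $(f_t,\hat f_{t-1})$, and put
\[
\gamma_t=\sgn(\beta_t)\bigl(|\beta_t|-\sqrt{r_m}\bigr)_+ .
\]
Let $\hat f_t$ be the function $\hat f_{t-1}+\gamma_tf_t$, clipped to
$[-K,K]$. This algorithm does not use $P_X$.

\begin{thm}\label{thmIFS}
Assume \eqref{reg}. With probability at least $1-\eps$, for all $t\leq m$,
\[
\|\hat f_t-f\|^2\leq\|\hat f_{t-1}-f\|^2-\gamma_t^2
\quad\text{and}\quad
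|\gamma_t|\geq|\langle f-\hat f_{t-1},f_t\rangle|-2\sqrt{r_m}.
\]
\end{thm}

So no proposal increases the loss. Every proposal whose correlation with
the residual exceeds $2\sqrt{r_m}$ decreases it.

\begin{proof}
Put $c=\langle f-\hat f_{t-1},f_t\rangle$. On the event of Lemma
\ref{corr} we have $|\beta_t-c|\leq\sqrt{r_m}$. This gives the second
inequality, and also $\gamma_tc\geq\gamma_t^2$. Adding $\gamma_tf_t$
changes the loss by $-2\gamma_tc+\gamma_t^2\|f_t\|^2\leq-\gamma_t^2$.
Clipping does not increase the loss, since $|f|\leq K$.
\end{proof}

\subsection{Oracle inequalities with known design}

Now $P_X$ is known, so that scalar products between features can be
computed. Let $\tilde\alpha_j$ be the answer to $(f_j,0)$. Each $f_j$ has
norm one and may depend on $\tilde\alpha_1,\ldots,\tilde\alpha_{j-1}$. Put
$f_\alpha=\sum_j\alpha_jf_j$, and let $\|\alpha\|_0$ be the number of
nonzero coordinates of $\alpha$. As in \cite{Alq}, a LASSO estimator is
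\[
\hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}
\Bigl\{\|f_\alpha\|^2-2\sum_j\alpha_j\tilde\alpha_j
+2\sqrt{r_m}\|\alpha\|_1\Bigr\}.
\]

\begin{thm}\label{thmOI}
Assume \eqref{reg} with $\mu_X=P_X$ and $D_X=0$. Each of the following
statements holds with probability at least $1-\eps$, however the dictionary
is built from the answers.
\begin{enumerate}
\item[(i)] $\|f_{\hat\alpha}-f\|^2\leq
\inf_\alpha\{\|f_\alpha-f\|^2+4\sqrt{r_m}\|\alpha\|_1\}$.
\item[(ii)] If the dictionary is orthonormal,
$\|f_{\hat\alpha}-f\|^2\leq
\inf_\alpha\{\|f_\alpha-f\|^2+4r_m\|\alpha\|_0\}$.
\item[(iii)] Fix an integer $p\geq1$, and tune the procedure for
$m'=m+(5m)^{2p}$ queries. There is an estimator $\hat f$, a combination of
at most $p$ features, such that
\[
\|\hat f-f\|\leq5\inf_{\|\alpha\|_0\leq p}\|f_\alpha-f\|+8\sqrt{p\,r_m}.
\]
No condition on the Gram matrix is needed.
\end{enumerate}
\end{thm}

\begin{proof}
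Given Lemma \ref{corr}, the arguments are classical. Put
$c_j=\langle f,f_j\rangle$, and work on the event of that lemma.

(i) The criterion exceeds $\|f_\alpha-f\|^2-\|f\|^2$ by an amount between
$0$ and $4\sqrt{r_m}\|\alpha\|_1$.

(ii) Here $\hat\alpha_j$ is the soft thresholding of $\tilde\alpha_j$ at
level $\sqrt{r_m}$. Hence $|\hat\alpha_j-c_j|\leq\min(2\sqrt{r_m},|c_j|)$,
as in \cite[Theorem 3.2]{Alq}, and we conclude by Pythagoras' theorem.

(iii) For each set of $\min(2p,m)$ features, take a $1/2$-net of the unit
sphere of its span, with at most $5^{2p}$ points. Query all these points
$g$, and call the answers $\beta(g)$. Let $\hat f$ minimize
$\Delta(\varphi)=\max_g|\langle\varphi,g\rangle-\beta(g)|$ among the
combinations $\varphi$ of at most $p$ features. For any such $\varphi$,
\[
\|\hat f-\varphi\|\leq2\max_g|\langle\hat f-\varphi,g\rangle|
\leq4\Delta(\varphi)\leq4\|\varphi-f\|+4\sqrt{r_{m'}} .
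\]
It remains to note that $r_{m'}\leq4p\,r_m$.
\end{proof}

\section{Conclusion}\label{conc}

\subsection{Comments on the results of the paper}

With a known design distribution, the projection method of \cite{Alq}
remains valid when the dictionary is built from the previous answers, and
the price is logarithmic. The features may still be unbounded, and the
noise needs only a bounded conditional variance. For IFS, the knowledge of
the design can be replaced by a bound on its density, which enters only
through the square root of its logarithm.

These are statements about rates. The constants and the powers of the
logarithm are far too large for practical use, and we report no
simulations. The procedure computes integrals with respect to $\mu$. On a
finite space, a test takes a number of operations polynomial in $n$ and
$|\Z|$, but not in $\log|\Z|$. Finally, the analyst must not look at the
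sample directly. In particular, kernels centered at the labeled points are
not covered.

\subsection{Extensions}

Theorem \ref{main} applies directly to density estimation with quadratic
loss. Let $P$ have a density $f\leq K$ with respect to $\mu$. A function of
norm one in $L^2(\mu)$ has variance at most $K$, and its mean is its scalar
product with $f$. When $r\leq1$, this gives \textbf{(CRA)} for adaptive
dictionaries with radius $Kr$ and $D=\max(1,\log K)$.

\subsection{Future works}

We do not know the exact logarithmic price of adaptivity. It would also be
useful to find a practical procedure when $D$ is small, and to treat the
deterministic design, where our splitting into identically distributed
samples is not available.

\section{Proofs}\label{proofs}

\subsection{Influence of one observation}\label{stab}

In Subsections \ref{stab} to \ref{proofevents} we assume that
$P\leq e^D\mu$ and $\zeta\leq1$. The definitions then give
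\begin{equation}\label{facts}
L\geq8,\quad n\geq10^6L^5,\quad D\leq10^{-6}n^2,\quad J\leq L,\quad
\zeta\geq\tau\geq1/n,\quad B_\ell\geq1/n^2 .
\end{equation}
Moreover, in every test,
\begin{equation}\label{facts2}
\tau\leq\rho_k\omega,\qquad 26L\omega=2^{-k}(a+\zeta),\qquad
y+13L\omega\leq2(a+\zeta),
\end{equation}
and $e^{-3\rho_0}\leq h_\ell\leq e^{3\rho_0}$ on $H$.

Until the last paragraph of Subsection \ref{proofevents}, we suppose that
the supply of observations is unlimited. The samples of all levels and
stages are then independent Poisson samples.

Fix one stage. Condition on the random numbers of the analyst, and on the
samples and random numbers of the other stages. The \emph{record} of the
stage is the list of its decisions to fire or not to fire. The requests it
receives and the functions it stores are now deterministic functions of the
past record.

The stage runs at most $T=2M+2\lceil u^{-8}\rceil$ tests. We add empty tests
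so that there are exactly $T$. There are only finitely many possible
records. Let $\F_t$ be the $\sigma$-field generated by the record of the
first $t$ tests.

For such a record $o$, let $\pi(o)$ be its probability given
$S_0,\ldots,S_J$. It is positive. Let $\pi^{\ell,z}(o)$ be the same
probability when the point $z$ is added to $S_\ell$. Define
\[
\Lambda^\ell_t(z)=\frac{\E\pi^{\ell,z}(o)}{\E\pi(o)}
\quad\text{on the event that the record is }o .
\]
This is a likelihood ratio, so it is an $(\F_t)$-martingale starting from
$1$.

For a Poisson sample and a bounded $h$, we have
$\E[S_\ell(h)\pi(o)]=N_\ell\int h(z)\,\E\pi^{\ell,z}(o)\,dP(z)$. This is
Mecke's formula; it follows by conditioning on the size $j$ of the sample
and using $jN^j/j!=N\cdot N^{j-1}/(j-1)!$. Hence, in test $t$,
\begin{equation}\label{post}
\E[T_\ell|\F_t]=\int h_\ell\Lambda^\ell_t\,dP+\E[W_\ell|\F_t].
\end{equation}

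Let $\Lb^\ell_t$ be $\Lambda^\ell_t$ clipped to
$[e^{-\rho_\ell},e^{\rho_\ell}]$, and put
\[
\Ex_t=\sum_{\ell=0}^J\int|\Lambda^\ell_t-\Lb^\ell_t|\,dP .
\]
The distance to an interval is convex, so $(\Ex_t)$ is a nonnegative
submartingale.

\begin{lemma}\label{lemstab}
We have $\E\Ex_T\leq u^9$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $z$, and put $\kappa=L/\rho_\ell\geq10$. Consider a test in
which level $\ell$ is examined, so that $k\geq\ell$. Adding $z$ to $S_\ell$
shifts $T_\ell$ by at most $2\cdot\one_H(z)/N_\ell$. By \eqref{facts2},
this is at most $x\omega/\lambda$, where
\[
x=\eta_\ell\rho_k\one_H(z),\qquad \kappa x\leq L\eta_\ell\leq1/10 .
\]

We first bound the sum $V$ of the numbers $x^2$ over the tests in which
level $\ell$ fires. Since $H\subset A$, every record satisfies
$U_i(z)\leq B_i+\rho_i^2$ for all $i$. For $\ell\geq1$ we get
$V=\eta_\ell^2U_\ell(z)\leq41L\rho_\ell^2\eta_\ell^2$. Each firing of level
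$0$ is followed by an update of some type. So for $\ell=0$ we get
$V\leq\eta_0^2\sum_iU_i(z)\leq5(D+L)\eta_0^2$. In both cases, on every
record,
\begin{equation}\label{V}
3\kappa^2V\leq L/2 .
\end{equation}

Now condition on the samples, and consider one decision of level $\ell$.
Let $p$ and $p'$ be its probabilities of firing without and with $z$, given
the previous decisions. Let $\xi$ be the likelihood ratio of the decision:
$\xi=p'/p$ if the level fires, and $\xi=(1-p')/(1-p)$ otherwise. The form
of the Laplace density gives $e^{-x}\leq\xi\leq e^x$. Therefore
$|p'-p|\leq(e^x-1)\min(p,1-p)$, and, conditionally on the past,
\[
\E\xi=1,\qquad \E(\xi-1)^2=\frac{(p'-p)^2}{p(1-p)}\leq2p(e^x-1)^2 .
\]
For $q=\pm\kappa$, Taylor's formula yields
\[
\E\xi^q\leq1+\tfrac12\kappa(\kappa+1)e^{(\kappa+2)x}\,\E(\xi-1)^2
\leq1+2\kappa^2x^2p .
\]
Since $\xi^q\geq e^{-1/10}$ and $3\kappa^2x^2\leq0.03$, it follows that
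\[
\E\bigl[\xi^qe^{-3\kappa^2x^2\one_{\{\text{fire}\}}}\bigr]
\leq1+2\kappa^2x^2p-e^{-1/10}\bigl(1-e^{-3\kappa^2x^2}\bigr)p\leq1 .
\]

The product of the ratios $\xi$ is $\pi^{\ell,z}/\pi$, evaluated at the
observed record. Multiplying the last bounds and using \eqref{V}, we obtain
$\E(\pi^{\ell,z}/\pi)^{\pm\kappa}\leq e^{L/2}$. The conditional expectation
of this product given $\F_T$ is $\Lambda=\Lambda^\ell_T(z)$. So
$\E\Lambda^{\pm\kappa}\leq e^{L/2}$, by Jensen's inequality.

Finally, as $\kappa\rho_\ell=L$, the distance from $\Lambda$ to
$[e^{-\rho_\ell},e^{\rho_\ell}]$ is at most
$e^{-L}(2\Lambda^\kappa+\Lambda^{-\kappa})$. Its expectation is at most
$3e^{-L/2}\leq3u^{10}$. We integrate in $z$, sum over $\ell$, and use
$3(J+1)\leq n\leq1/u$.
\end{proof}

Call test $t$ \emph{good} if $\Ex_t\leq1/(2n)$ and
$|\E[W_\ell|\F_t]|\leq\omega/2$ for all $\ell\leq k$. For an empty test only
the first condition applies. Let $\sigma$ be the first test that is not
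good, with $\sigma=\infty$ if there is none. It is a stopping time, and
\begin{equation}\label{good}
\PP(\sigma<\infty)\leq u^5 .
\end{equation}
Indeed, by Doob's inequality, the first condition fails at some time with
probability at most $2nu^9\leq2u^8$. Next, $|\E[W_\ell|\F_t]|>\omega/2$
implies $\E[(|W_\ell|/\omega-1/4)_+|\F_t]>1/4$. By Markov's inequality,
this has probability at most
$4e^{-\lambda/4}/\lambda\leq u^{15}/M$. There are at most
$(J+1)T\leq Mu^{-9}$ pairs $(t,\ell)$, and $2u^8+u^6\leq u^5$.

\subsection{Progress made by an update}

For a bounded function $v$, define the potentials
\begin{align*}
\Phi^0_t(v)&=Pv-e^{-L}\int(e^v-1)\,d\mu,\\
\Phi^\ell_t(v)&=\int\bigl[\Lambda^\ell_tv-\Lambda^{\ell-1}_t(e^v-1)\bigr]dP
\qquad(1\leq\ell\leq J).
\end{align*}
The first one does not depend on $t$. For $\ell\geq1$, define
$\overline\Phi^\ell_t$ in the same way, with $\Lb$ in place of $\Lambda$.
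Then
\begin{equation}\label{close}
|\Phi^\ell_t(v)-\overline\Phi^\ell_t(v)|\leq\Ex_t
\quad\text{whenever }|v|\leq3\rho_\ell .
\end{equation}

\begin{lemma}\label{progress}
Assume that test $t$ is good and not empty.
\begin{enumerate}
\item[(a)] If it is quiet, then $s(P(H)-a)\leq2^{-k}(a+\zeta)$.
\item[(b)] If it makes an update of type $\ell$, then this update increases
$\Phi^\ell_t(v_\ell)$ by at least $\max(\tau,\rho_k^2P(H))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_\ell=\int h_\ell\Lb^\ell_t\,dP$. By \eqref{post}, and since
$2\Ex_t\leq\tau\leq\omega/2$, we have
$|\E[T_\ell|\F_t]-Q_\ell|\leq\omega$.

By Step 2, $b(T_0-y)\geq0$. The decisions are $\F_t$-measurable, so we can
take conditional expectations in the inequalities that define them. We get
\begin{align}
b(Q_\ell-y)&\geq-(12\ell+1)\omega
&&\text{if $\ell=0$, or if level $\ell$ is examined and does not fire,}
\label{pass}\\
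b(Q_\ell-y)&\leq-(12\ell-1)\omega
&&\text{if level $\ell\geq1$ fires.}\label{fire}
\end{align}

\emph{First case: a level $\ell\geq1$ fires.} By \eqref{pass} for $\ell-1$
and \eqref{fire},
\[
b(Q_{\ell-1}-Q_\ell)\geq10\omega .
\]
If $b=1$ then $Q_\ell\leq y$, and if $b=-1$ then
$Q_{\ell-1}\leq y+13L\omega$. Both $Q_\ell$ and $Q_{\ell-1}$ are at least
$e^{-4\rho_0}P(H)$. So \eqref{facts2} gives $P(H)\leq3(a+\zeta)$, that is,
\[
\rho_k^2P(H)\leq3\rho_k\omega .
\]

At each point, the integrand of $\overline\Phi^\ell_t$ is concave in $v$.
It is maximal at $\log(\Lb^\ell_t/\Lb^{\ell-1}_t)$, which belongs to
$[-3\rho_\ell,3\rho_\ell]$. So the clipping in Step 3 cannot decrease it.
Using $e^{v_\ell}h_\ell=h_{\ell-1}$ and $e^x-1\leq x+x^2$ for $|x|\leq1$, we
see that $\overline\Phi^\ell_t(v_\ell)$ increases by at least
\[
\rho_kb(Q_{\ell-1}-Q_\ell)-\rho_k^2\int h_\ell h_{\ell-1}\Lb^{\ell-1}_t\,dP
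\geq10\rho_k\omega-2\rho_k^2P(H)\geq4\rho_k\omega .
\]
By \eqref{close} and $2\Ex_t\leq\tau\leq\rho_k\omega$, the potential
$\Phi^\ell_t(v_\ell)$ increases by at least $3\rho_k\omega$. This proves
(b) for $\ell\geq1$.

\emph{Second case: none of the levels $1,\ldots,k$ fires.} We claim that
\begin{equation}\label{claim}
b(P(H)-y)\geq-(12k+4)\omega .
\end{equation}
Suppose not. By \eqref{pass} for $\ell=k$, the numbers $P(H)$ and $Q_k$ then
differ by more than $3\omega$, and the smaller one is at most
$y+13L\omega\leq2(a+\zeta)$. But $h_k=\one_H$, so the larger one is at most
$e^{\rho_k}$ times the smaller. Their difference is thus at most
$2(e^{\rho_k}-1)(a+\zeta)\leq3\omega$, a contradiction.

If the test is quiet, then $b=-s$, and \eqref{claim} gives
\[
s(P(H)-a)\leq(13L+12k+4)\omega\leq26L\omega .
\]
This is (a).

If the update has type $0$, then $b=s$, and \eqref{claim} gives
$d:=s(P(H)-a)\geq(L-4)\omega\geq4\omega$. The potential $\Phi^0_t(v_0)$
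increases by
\[
s\rho_kP(H)-a(e^{s\rho_k}-1)\geq\rho_kd-\rho_k^2a\geq\rho_k(d-\omega)
\geq\tfrac34\rho_kd .
\]
This is at least $\tau$. It is also at least $\rho_k^2P(H)$, because
$\rho_kP(H)\leq\rho_k(a+d)\leq\omega+d/4\leq d/2$.
\end{proof}

\subsection[Proof of Proposition 2.3]{Proof of Proposition \ref{events}}
\label{proofevents}

Let $R$ be the union of all the requests received by the stage, and let
$R'$ be the complement of its final active set. Active sets decrease with
time, so $R'$ contains every set that the stage passes on.

\begin{lemma}\label{stage}
We have
\[
\E P(R')\leq\tfrac12\E P(R)+2u^5 .
\]
Moreover, with probability at least $1-3u^5$, the stage is never exhausted
and each of its returned values satisfies
$(\sqrt a-\sqrt{P(H)})^2\leq8\zeta$.
\end{lemma}

\begin{proof}
Let $\Gamma_\ell$ be the sum of the increases in Lemma \ref{progress}(b)
over the updates of type $\ell$ made in tests $t<\sigma$. The point is that
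every $v_\ell$ vanishes outside $R$, so that $\Gamma_\ell$ can be bounded in
proportion to $P(R)$.

Let $p=dP/d\mu\leq e^D$. For every real $v$,
\[
pv-e^{-L}(e^v-1)\leq p\log(pe^L)-p+e^{-L}\leq p(D+L)+e^{-L}.
\]
Integrating over $R$, we obtain
\begin{equation}\label{G0}
\Gamma_0\leq(D+L)P(R)+e^{-L}.
\end{equation}

Now let $\ell\geq1$. In test $t$, the value of $\Phi^\ell(v_\ell)$ changes
in two steps. First $\Lambda_{t-1}$ is replaced by $\Lambda_t$, while
$v_\ell$ keeps its $\F_{t-1}$-measurable value. This change is a martingale
difference. Then $v_\ell$ may be updated. Stop at time
$t^*=\min(\sigma,T)$, omitting the update of test $\sigma$, and call $v$ the
function obtained. Then $\E\Gamma_\ell=\E\Phi^\ell_{t^*}(v)$.

Since $e^v-1\geq v$, the integrand of $\overline\Phi^\ell_{t^*}(v)$ is at
most
\[
(\Lb^\ell_{t^*}-\Lb^{\ell-1}_{t^*})v\leq10\rho_\ell^2\one_R .
\]
By \eqref{close}, Lemma \ref{lemstab} and $\E\Ex_{t^*}\leq\E\Ex_T$, we get
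\begin{equation}\label{Gl}
\E\Gamma_\ell\leq10\rho_\ell^2\,\E P(R)+u^9 .
\end{equation}

On $\{\sigma=\infty\}$, Lemma \ref{progress}(b) shows that the final
functions $U_\ell$ satisfy $PU_\ell\leq\Gamma_\ell$. Markov's inequality
under $P$ then gives $P(R')\leq\sum_\ell\Gamma_\ell/B_\ell$. By
\eqref{facts}, \eqref{good}, \eqref{G0} and \eqref{Gl},
\[
\E P(R')\leq u^5+\Bigl(\frac14+\frac{J}{4L}\Bigr)\E P(R)+e^{-L}+Jn^2u^9
\leq\tfrac12\E P(R)+2u^5 .
\]

On $\{\sigma=\infty\}$, the number of updates is at most
$\sum_\ell\Gamma_\ell/\tau$. The expectation of this bound is at most
$n(D+L+2)\leq2n^3$. So the probability that $\sigma=\infty$ and the stage is
exhausted is at most $2n^3u^8\leq2u^5$.

Assume finally that $\sigma=\infty$ and that the stage is never exhausted.
A returned value follows two quiet tests with the same $H$ and $a$, and with
opposite signs. By Lemma \ref{progress}(a),
\[
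|P(H)-a|\leq2^{-k}(a+\zeta).
\]
If $k=J$, this gives $a+\zeta\leq3<4^J\zeta$, which contradicts the
definition of $k$. So $k<J$ and $a+\zeta<4^{k+1}\zeta$, whence
$|P(H)-a|\leq2\sqrt{\zeta(a+\zeta)}$. If $a\geq\zeta$, then
\[
\bigl(\sqrt a-\sqrt{P(H)}\bigr)^2\leq\frac{(P(H)-a)^2}{a}\leq8\zeta .
\]
If $a<\zeta$, then $P(H)\leq4\zeta$ and the same bound holds.
\end{proof}

We now average Lemma \ref{stage} over the variables on which we
conditioned, and apply it to each stage. The set $R$ of a stage is contained
in the set $R'$ of the previous one. So, for the last stage,
\[
\E P(R')\leq2^{-L}+4u^5\leq5u^5 .
\]
By Markov's inequality, $P(R')\leq\zeta$ with probability at least
$1-5u^4$.

Assume that this holds, together with the second conclusion of Lemma
\ref{stage} for all the stages. A request $G$ is then the disjoint union of
the sets $H_1,\ldots,H_L$ treated by the stages, and of a discarded set of
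probability at most $\zeta$. Let $a^{(1)},\ldots,a^{(L)}$ be the returned
values. The triangle inequality in $\mathbb R^{L+1}$ gives
\[
\Bigl(\sqrt{\hat P(G)}-\sqrt{P(G)}\Bigr)^2
\leq\sum_{j=1}^L\Bigl(\sqrt{a^{(j)}}-\sqrt{P(H_j)}\Bigr)^2+\zeta
\leq9L\zeta .
\]

It remains to count the observations. Their total number is a Poisson
variable with mean
\[
L(N_0+JN_1)\leq\frac{448\lambda L^3\sqrt D}{\tau}\leq\frac n2 .
\]
It exceeds $n$ with probability at most $e^{-n/6}\leq u$. The total
probability of failure is at most $3Lu^5+5u^4+u\leq\eps/2$. \qed

\subsection[Proof of Theorem 2.1]{Proof of Theorem \ref{main}}
\label{proofmain}

Assume first that $P\leq e^D\mu$. We run the algorithm of Subsection
\ref{algo} with $M=mn^3$, and put $\chi=9L\zeta$. If $C$ is large enough,
the condition $r\leq1$ ensures that $\chi\leq1/320$. We work on the event
of Proposition \ref{events}. Outside this event, any answer left undefined
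below is set to $0$. Put
\[
I=\Bigl\lfloor\frac{\pi}{4\sqrt\chi}\Bigr\rfloor,\qquad
\delta=\frac{\pi}{2I}.
\]
Then $2\sqrt\chi\leq\delta\leq4\sqrt\chi$ and $14\leq I\leq\sqrt n$.

\emph{Angles.} Write $P(G)=\sin^2\theta(G)$ with $\theta(G)\in[0,\pi/2]$.
By requesting $G$ and its complement, we obtain the vector
$(\hat P(G^c)^{1/2},\hat P(G)^{1/2})$. It is within $\sqrt{2\chi}$ of
$(\cos\theta(G),\sin\theta(G))$. Its polar angle $\hat\theta(G)$ is
therefore within $\delta$ of $\theta(G)$.

Note also that $\sin^2(\theta+x)-\sin^2\theta\geq\sin^2x$ for
$0\leq\theta\leq\theta+x\leq\pi/2$. So increasing a probability by at most
$1/n$ increases its angle by at most $\arcsin(n^{-1/2})\leq\delta$.

\emph{Quantiles.} Let $g$ be a query, and let $N=\lceil ne^D\rceil$. Put
$y_0=-\infty$, $y_N=+\infty$, and
\[
y_j=\inf\{y:\mu(g\leq y)\geq j/N\}\qquad(0<j<N).
\]
Then $P(y_{j-1}<g<y_j)\leq e^D/N\leq1/n$ for $1\leq j\leq N$.

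For each $i=2,\ldots,I-3$, we find by bisection an index $j$ such that
\[
\hat\theta(g\leq y_{j-1})<i\delta\leq\hat\theta(g\leq y_j).
\]
The bisection starts from the exact values $0$ and $\pi/2$ at the two ends,
and it needs no monotonicity of $\hat\theta$. Put $q_i=y_j$. All this takes
at most $2I\lceil\log_2N\rceil\leq n^3$ requests per query. We obtain
\begin{equation}\label{quant}
\theta(g\leq q_i)\geq(i-1)\delta,\qquad\theta(g<q_i)\leq(i+2)\delta .
\end{equation}
In particular, $q_i$ is finite.

\emph{The trimmed mean.} For $1\leq i\leq I$, the interval
$(\sin^2((i-1)\delta),\sin^2(i\delta))$ has length
\[
\nu_i=\sin\delta\,\sin((2i-1)\delta).
\]
The answer to the query $g$ is
\[
\hat a=\frac1\nu\sum_{i=2}^{I-3}\nu_iq_i,\qquad\text{where }
\nu=\sum_{i=2}^{I-3}\nu_i\geq1-10\delta^2\geq\frac12 .
\]
Let $\bar g_i$ be the average, over the $i$-th interval, of the quantile
function of $g-Pg$ under $P$. Then
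\[
\sum_{i=1}^I\nu_i\bar g_i=0,\qquad
\sum_{i=1}^I\nu_i\bar g_i^2\leq\Var_P(g).
\]
By \eqref{quant}, $\bar g_{i-1}\leq q_i-Pg\leq\bar g_{i+3}$. Hence
\[
\sum_{i=2}^{I-3}\nu_i\bar g_{i-1}\leq\nu(\hat a-Pg)
\leq\sum_{i=2}^{I-3}\nu_i\bar g_{i+3}.
\]
Each of the two outer sums has the form $\sum_{j=1}^I\nu'_j\bar g_j$ with
$|\nu'_j-\nu_j|\leq7\delta^2$ for all $j$. Indeed, consecutive $\nu_j$
differ by at most $2\delta^2$, and the first four and the last four are at
most $7\delta^2$. Subtracting $\sum_j\nu_j\bar g_j=0$ and applying the
Cauchy--Schwarz inequality, we get
\[
\nu^2(\hat a-Pg)^2\leq49\,\delta^4\Var_P(g)\sum_{j=1}^I\frac1{\nu_j}.
\]
We have $\nu_j\geq(2\delta/\pi)^2\min(j,I+1-j)$, so the last sum is at most
$5(1+\log I)/\delta^2\leq5L/\delta^2$. Therefore, with probability at least
$1-\eps/2$, all the queries satisfy
\[
(\hat a-Pg)^2\leq r'\Var_P(g),\qquad r'=980\,\delta^2L .
\]
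Here $r'$ is at most an absolute constant times $\lambda L^7\sqrt D/n$, and
$\lambda$ is at most an absolute constant times $\log(mn/\eps)$.

\emph{The exceptional set.} Under \textbf{(DA)}, put $P'=P(\cdot|\Z_0)$ and
$q=P(\Z\setminus\Z_0)\leq\eps/(2n)$. Then $P'\leq e^{D+1}\mu$, and we run
the procedure with $D+1$ in place of $D$. For $g\in L^2(P)$,
\[
\Var_{P'}(g)\leq2\Var_P(g),\qquad
(P'g-Pg)^2\leq\frac{q}{1-q}\Var_P(g)\leq\frac{\Var_P(g)}n ,
\]
the second bound being the Cauchy--Schwarz inequality. So, if the sample is
drawn from $P'$, then with probability at least $1-\eps/2$ we have, for all
$t$,
\[
(a_t-Pg_t)^2\leq(4r'+2/n)\Var_P(g_t).
\]
The laws of the sample under $P$ and under $P'$ differ by at most
$nq\leq\eps/2$ in total variation. This proves \eqref{goal} for $C$ large
enough. \qed

\subsection[Proof of Proposition 2.2]{Proof of Proposition \ref{lower}}
\label{prooflower}

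We use the information-theoretic bound of Steinke and Ullman
\cite[Theorem 1.2 and Section 3.6]{SU}, in the following form. There are
absolute constants $c_0>0$ and $C_0\in\mathbb N$ such that, for
$N\geq C_0$ and $d=C_0N^2$, no procedure with $N$ observations on
$\{0,1\}^d$ answers $d$ adaptive queries with values in $[0,1]$, all within
$c_0$ with probability at least $1-c_0$, for all laws and all analysts.

Take $N=\lfloor\min(\sqrt{D/C_0},\sqrt{m/C_0},n)\rfloor$ and
$\Z=\{0,1\}^d\cup\{*\}$. Then $d\leq m$ and $|\Z|\leq e^D$. Put
$q=N/(2n)$. Given a law $P_0$ on $\{0,1\}^d$, let $P$ be equal to $qP_0$ on
$\{0,1\}^d$, with mass $1-q$ at the point $*$.

A sample of size $n$ from $P$ can be simulated from $N$ observations of
$P_0$, unless a binomial variable with mean $N/2$ exceeds $N$. This
exception has probability at most $e^{-N/6}$.

Extend each query by $g(*)=0$. Then $Pg=qP_0g$ and $\Var_P(g)\leq q$. If
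\eqref{goal} holds, the numbers $a_t/q$ estimate all the $P_0g_t$ within
$\sqrt{r/q}$, with probability at least $1-\eps-e^{-N/6}$. For $c$ small
enough, $N\geq C_0$ and this probability is at least $1-c_0$. Hence
$r>c_0^2q=c_0^2N/(2n)$, which gives the result. \qed

\end{document}
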